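# Simulating a Maximum Entropy Density That Does Not Exist

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Monte-Carlo maximum entropy method reweights $n$ uniform draws from $(-M,M)$ to match given moments. It returns an answer even when no maximum entropy density on the line has those moments. This paper determines that answer for any even number $m\ge4$ of power moments, as $M\to\infty$ and $n/M\to\infty$. The weights converge to a density whose $m$th moment is too small, and the missing part is carried by at most three remote clusters. We locate them explicitly in terms of three linear statistics of the sample, and find the exact condition on $n$ and $M$ under which the missing part divides equally between $\pm M$. The same analysis gives the $(m+1)$th moment of the exact maximum entropy density at distance $\delta$ from such a moment vector, in generic directions. If the limiting log-density has degree $m-r$, this moment is of order $\delta^{-1}$ when $r=2$, and on a half-space of directions when $r\geq4$. On the opposite half-space it is bounded when $r=4$, and of order $\delta^{-(r-4)/(r-3)}$ when $r\ge6$.

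## 1 Introduction

A maximum entropy (maxent) density has the largest entropy among the densities with given moments. With power moments it is the exponential of a polynomial. Such densities are used in econometrics (Zellner and Highfield, 1988; Wu, 2003) and to close the moment equations of gas dynamics (Levermore, 1996).

Kim and Lee (2008) compute them by minimizing cross-entropy on $n$ uniform draws from $(-M,M)$. They report a solution for mean 0, variance 1, skewness 0 and kurtosis 12, in a region where the algorithm of Ormoneit and White (1999) fails. However, no maxent density has these moments (Junk, 1998). The weights do match the kurtosis, so some of the draws must supply the excess. We ask which draws they are.

The mechanism of nonexistence is well known. A vanishing mass escapes to infinity and takes part of the highest moment with it (Junk, 2000; Hauck, Levermore and Tits, 2008; Novi Inverardi and Tagliani, 2021). Léonard (2010) describes such losses as singular parts of entropic projections, and Nam (2018) proves a related localization in microcanonical ensembles. For moments up to order four, nearby maxent densities show one small remote bump (see Boccelli, Giroux and McDonald, 2024), and the fifth moment diverges. McDonald and Torrilhon (2013) build this divergence into an approximate closure, and Li, Fan and Zheng (2021) study the asymptotics of that system near its singular line. We claim no novelty for this deterministic four-moment case. We know of no earlier result that locates the escaping mass on a random sample, or for a general number of moments.

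In this paper we do both, and find that a single bump is only one of several outcomes. Suppose that $m$ moments are imposed, $m$ is even, and the log-density left after the escape has degree $m-r$. Let $N=n/2M\to\infty$. When $n/M^3\to0$, the missing moment is placed as follows.

| Gap | Limiting probability | Position of the missing moment |
|---|---|---|
| $r=2$ | $1$ | one cluster, at distance of order $N^{1/2}$ |
| $r\ge4$ | $1/2$ | one cluster, at distance of order $N^{1/2}$ |
| $r=4$ | $1/2$ | two mirror-image clusters, at distance of order $N^{1/4}$ |
| $r\ge6$ | $1/2$ | a main cluster at order $N^{(r-4)/(2r-6)}$, and a satellite on the opposite side at order $N^{1/(2r-6)}$ |

In Section 2, we prove a deterministic theorem that gives the positions and shares of the clusters. In Section 3, we apply it to the Monte-Carlo method at every relative growth rate of $N$ and $M$. In Section 4, we apply it to exact maxent densities and give examples.

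## 2 Cross-Entropy Minimization at Singular Moments

Fix an even $m\ge4$. Let $\Pi$ be the space of polynomials of degree at most $m$. Write $R_j$ for the coefficient of $x^j$ in $R$, and $\|R\|=\max_j|R_j|$. For a moment vector $d=(1,d_1,\dots,d_m)$, put $L_d(R)=\sum_jR_jd_j$. We call $d$ *singular* if

$$L_d(R)=\int Rf\,dx+\kappa R_m,\qquad R\in\Pi,\tag{1}$$

where $\kappa>0$ and $f=e^P$ is a probability density with $P$ a polynomial of degree at most $m-2$. Among moment vectors of densities on $\mathbb R$, these are exactly the ones without a maxent density (Junk, 2000; Hauck, Levermore and Tits, 2008).

We fix a singular $d$ throughout and write the leading term of $P$ as $-ax^{m-r}$. Thus $a>0$, $r$ is even, and $2\le r\le m-2$.

Given a measure $\nu$ on $[-M,M]$ and a target $d'$ with $d'_0=1$, consider

$$\min_p\int p\log p\,d\nu\quad\text{s.t.}\quad\int Rp\,d\nu=L_{d'}(R),\quad R\in\Pi.\tag{2}$$

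If $p=e^S$ meets the constraints for some $S\in\Pi$, it is the solution, by Gibbs' inequality. The *discrepancy* of the problem is the linear functional

$$\Delta(R)=L_{d'}(R)-\kappa R_m-\int Rf\,d\nu .$$

We study a sequence of such problems, together with numbers $\delta\downarrow0$, and suppress the index. Let $\sigma=\delta$ if $r=2$, and $\sigma=\sqrt\delta$ if $r\ge4$. We assume the following.

**(A1)** Both $\nu([0,x])$ and $\nu([-x,0])$ equal $x+o(1+x)$, uniformly in $0\le x\le M$.

**(A2)** $\Delta/\delta$ converges, $M\sigma\ge1$, and $1/(M\sigma)\to\omega\in[0,1]$.

**(A3)** Problem (2) has a solution $e^S$ with $S\in\Pi$.

The value $M=\infty$ is allowed. By (A1), $\nu$ converges vaguely to Lebesgue measure and $\int e^{-|x|/2}d\nu=O(1)$. Also, an interval in $[-M,M]$ with endpoints $x$ and $bx$ has $\nu$-measure tending to infinity if $|x|\to\infty$ and $b>1$ is fixed. Since $\int e^Sd\nu=1$, *such an interval eventually contains a point where $S\le0$.*

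For finite $M$, (A3) eventually follows from the other two assumptions. Indeed, $L_d(R)>0$ for every nonzero nonnegative $R\in\Pi$. Hence $d$ is interior to the convex hull of finitely many points of the curve $(x,\dots,x^m)$. This property survives small changes of $d$ and of the points, so $d'$ is eventually interior to the convex hull generated by the support of $\nu$. Every such interior point is a mean of the exponential family (Barndorff-Nielsen, 1978, Chapter 9).

Write $\mu=e^S\nu$ and $Q=S-P$. The constraints become

$$\int R\,(e^Q-1)f\,d\nu=\kappa R_m+\Delta(R),\qquad R\in\Pi.\tag{3}$$

Remote points are best described by $u=1/x$ and the reversed polynomial

$$g(u)=-u^mS(1/u)=\sum_{j=0}^mg_ju^j .$$

Below, $C$ and $c$ denote positive constants. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $c\le|x/y|\le C$.

**Proposition 1.** *Under (A1)–(A3), $\|Q\|=O(\delta)$ and $Q_m=O(\delta^2)$. Hence*

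$$g_0=O(\delta^2),\quad g_j=O(\delta)\ \ (1\le j<r),\quad g_r\to a,\quad g_j=O(1)\ \ (j>r).\tag{4}$$

**Proof.** There are points $u_+\in[\sigma,2\sigma]$ and $u_-\in[-2\sigma,-\sigma]$ at which $g\ge0$. Average these two inequalities with weights that cancel the linear term. This gives

$$Q_m\le C\sigma^2\|Q\|+C\sigma^r\le C\delta\|Q\|+C\delta^2 .$$

Now take $R=Q$ in (3). We have $t(e^t-1)\ge c\min(t^2,|t|)$ for all real $t$. Moreover, $\int_{-1}^1\min(R^2,|R|)f\,d\nu$ is eventually bounded below uniformly over $\|R\|=1$, by vague convergence and compactness. Therefore

$$c\min(\|Q\|^2,\|Q\|)\le\kappa Q_m+C\delta\|Q\|\le C\delta\|Q\|+C\delta^2 .$$

This forces $\|Q\|=O(\delta)$. The same display then bounds $Q_m$ on both sides. ∎

Let $T=\delta^{-1/(2m)}$, and define

$$A=\{x:\ T<|x|\le M,\ S(x)\ge-|x|\}.$$

We call $u$ *active* if $1/u\in A$. The next result shows that $A$ carries the whole missing moment.

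**Proposition 2.** *Under (A1)–(A3), for each fixed polynomial $R$ of any degree,*

$$\int_{A^c}R\,d\mu=\int Rf\,d\nu+\int RQf\,dx+o(\delta).$$

*Moreover, $\mu$ converges weakly to $f\,dx$, and $K=\int_Ax^md\mu$ equals $\kappa+O(\delta)$.*

**Proof.** On $[-T,T]$ we have $|Q|\le C\sqrt\delta$, so $e^Q=1+Q+O(\delta^2(1+|x|)^{2m})$. On the rest of $A^c$ we have $e^S\le e^{-|x|}$, and $f\le Ce^{-|x|}$ everywhere. Thus all the tails contribute $O(e^{-T/4})$. Since $\|Q\|=O(\delta)$, replacing $\nu$ by Lebesgue measure in the term $\int RQf\,d\nu$ costs $o(\delta)$. This proves the expansion. Combining it with the constraints gives

$$\int RQf\,dx+\int_AR\,d\mu=\kappa R_m+\Delta(R)+o(\delta),\qquad R\in\Pi.\tag{5}$$

The choice $R=x^m$ gives $K=\kappa+O(\delta)$. Finally, $\mu(A)\le KT^{-m}\to0$ and $e^S\to f$ locally uniformly, which gives weak convergence. ∎

Let $\pi$ be the law of $u=1/x$ under the probability measure $K^{-1}x^m1_A\,\mu(dx)$, and let $E$ denote expectation under $\pi$. This law records where the missing moment goes. Taking $R=x^{m-1}$ and $R=x^{m-2}$ in (5), and using $|u|<1/T$, we get

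$$Eu=O(\delta),\qquad Eu^2=O(\delta),\qquad E|u|^3=o(\delta).$$

For $j=1,2,3$, let $h_j$ be the monic orthogonal polynomial of degree $m-j$ for the weight $f$. Put

$$s_j=\int h_j^2f\,dx,\qquad\xi_j=\Delta(h_j),\qquad z_j=\lim\xi_j/\delta .$$

By orthogonality, $\int h_jQf\,dx=-s_jg_j+O(|g_0|+\dots+|g_{j-1}|)$ for $j<r$. So (5) with $R=h_j$ gives

$$\kappa Eu-s_1g_1=\xi_1+O(Eu^2)+o(\delta),\tag{6}$$

and, when $r\ge4$,

$$\kappa Eu^2-s_2g_2=\xi_2+O(|g_1|)+o(\delta),\tag{7}$$

$$-s_3g_3=\xi_3+O(|g_1|+|g_2|)+o(\delta).\tag{8}$$

These equations do not determine $\pi$ alone. The remaining information comes from comparing the terms of $g$ at different scales, as in the method of Newton polygons. It suffices to prove each limit along a further subsequence of any given subsequence, so we pass to subsequences freely.

Let $\rho\to0$ with $M\rho\ge1$ and $1/(M\rho)\to w$. The *limit at scale $\rho$* is

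$$G(v)=\lim\frac{g(\rho v)}{\max_j|g_j|\rho^j}.$$

By (4), it is a nonzero polynomial of degree at most $r$. Only its positive multiples matter.

**Lemma 3.** *We have $G(v)\ge0$ for $|v|\ge w$. If $u$ is active and $u/\rho\to v$, then $|v|\ge w$ and $G(v)=0$.*

**Proof.** Let $J$ be a nondegenerate compact interval in $\{|v|>w\}$. The interval $\{1/(\rho v):v\in J\}$ eventually contains a point where $S\le0$. Hence $G\ge0$ somewhere in $J$, and the first claim follows by continuity.

An active $u$ satisfies $|u|\ge1/M$ and $g(u)\le|u|^{m-1}$. Since $m-1>r$, this bound is $o(\rho^r)$ when $u=O(\rho)$. Hence $G(v)\le0$. ∎

We say that a set $B$ of active points has *type $(\rho,t)$* if $|u|/\rho\to1$ uniformly on $B$ and $E(u\mid B)=t+o(\rho)$. In terms of $x$, this describes clusters at $\pm1/\rho$ with shares $\frac12(1\pm t/\rho)+o(1)$. If $|t|=\rho$, all but a vanishing share lies in the cluster at $1/t$.

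**Lemma 4.** *Let $B$ be a set of active points with $\pi(B)>0$, and let $\rho=\sup_B|u|$. Suppose that $g_2>0$ and $g_j\rho^{j-2}=o(g_2)$ for all $j\ge3$. Then $B$ has type $(\max\{1/M,|t|\},\,t)$, where $t=E(u\mid B)$.*

**Proof.** The limit at scale $\rho$ has degree at most two, is nonnegative for $|v|\ge w$, and vanishes at $1$ or $-1$. It is therefore a strictly convex quadratic. Its zeros in $\{|v|\ge w\}$ form either a single point or the pair $\pm w$. In the first case $|t|\sim\rho$. In the second case $w=1$, so $1/M\sim\rho$. In both cases $|u|\sim\rho$ uniformly on $B$. ∎

We can now locate the missing moment. Define

$$\bar\kappa=\kappa+2as_1\ \ (r=2),\qquad\bar\kappa=\kappa+2as_2\ \ (r=4),\qquad\bar\kappa=\kappa\ \ (r\ge6).$$

**Theorem 5.** *Assume (A1)–(A3). In (i) and (ii), assume also that $\omega>0$ or $z_1\ne0$.*

*(i) If $r=2$, the set of active points has type $(\rho,t)$ with*

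$$\rho=\max\{1/M,\ |\xi_1|/\bar\kappa\},\qquad t=\operatorname{sign}(\xi_1)\min\{\rho,\ |\xi_1|/\kappa\}.$$

*(ii) If $r\ge4$ and $z_2<\bar\kappa\omega^2$, it has type $(\max\{1/M,|\xi_1|/\kappa\},\ \xi_1/\kappa)$.*

*(iii) If $r=4$ and $z_2>\bar\kappa\omega^2$, it has type $(\sqrt{\xi_2/\bar\kappa},\ 0)$.*

*(iv) If $r\ge6$, $z_2>\bar\kappa\omega^2$ and $z_3\ne0$, define, using the real root,*

$$u_0=\left(\frac{\xi_3}{(r-2)as_3}\right)^{1/(r-3)},\qquad\eta=\frac{\xi_2-\kappa/M^2}{\kappa u_0^2}.$$

*The active points split into two sets. On the satellite $B_1$, we have $u\sim u_0$ uniformly and $\pi(B_1)\sim\eta\to0$. The main set $B_0$ has type $(\max\{1/M,\eta|u_0|\},\ -\eta u_0)$.*

**Proof.** *The case $r=2$.* If an active $u$ had $|u|/\delta\to\infty$, the limit at scale $|u|$ would be $v^2$, contrary to Lemma 3. So the active points are uniformly $O(\delta)$.

By (4), $g(\delta v)/\delta^2\to a(v-b)^2+\text{const}$, where $b=-\lim g_1/(2a\delta)$. By Lemma 3, every limit of active values $u/\delta$ minimizes $|v-b|$ over $|v|\ge\omega$. With $y=\lim Eu/\delta$, equation (6) reads

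$$z_1=\kappa y+2as_1b .$$

There are three possibilities.

- If $b=0$, the minimizers are $\pm\omega$, and $y=z_1/\kappa$ lies in $[-\omega,\omega]$.
- If $0<|b|<\omega$, the minimizer is $y=\omega\operatorname{sign}(z_1)$, and $\kappa\omega<|z_1|<\bar\kappa\omega$.
- If $b\ne0$ and $|b|\ge\omega$, the minimizer is $y=b=z_1/\bar\kappa$.

Together these give (i).

*Reduction for $r\ge4$.* At scale $\sqrt\delta$, every term of $g$ except the linear one is $O(\delta^2)$. The limit cannot be $\pm v$, by Lemma 3, so $g_1=O(\delta^{3/2})$. Let $\gamma=\lim g_2/\delta$ and $\beta=\lim Eu^2/\delta$. Then $\beta\ge\omega^2$, and (7) gives

$$\kappa\beta-s_2\gamma=z_2.\tag{9}$$

We will twice use the following observation.

(∗) *If Lemma 4 applies to the set of all active points, then $\beta=\omega^2$, and the conclusion of (ii) holds provided $\omega>0$ or $z_1\neq0$.*

Indeed, $Eu=O(\delta)$, so the lemma gives $Eu^2=M^{-2}+o(\delta)$. If $\omega>0$, both $Eu$ and $\xi_1$ are $o(1/M)$. If $\omega=0$, then (6) gives $\kappa Eu=\xi_1+o(\delta)$.

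*The case $r=4$.* At any scale much larger than $\sqrt\delta$ the limit is $v^4$. So the active points are uniformly $O(\sqrt\delta)$. Write

$$\Gamma(v)=\lim g(\sqrt\delta v)/\delta^2=\gamma_0+\gamma_1v+\gamma v^2+av^4 .$$

The limit law of $u/\sqrt\delta$ has mean zero. Hence $\Gamma$ has zeros $v_-\le0\le v_+$ in $\{|v|\ge\omega\}$. If both are nonzero, the inequalities $\Gamma(-v_\pm)\ge0=\Gamma(v_\pm)$ force $\gamma_1=0$. Otherwise $\omega=0$ and $\Gamma$ has a minimum at $0$, so again $\gamma_1=0$.

Thus $\Gamma$ is a strictly convex function of $v^2$, and its zeros in $\{|v|\ge\omega\}$ satisfy $v^2=\max\{\omega^2,-\gamma/2a\}$. This value must be $\beta$. Solving (9) gives

$$\beta=\max\{\omega^2,\ z_2/\bar\kappa\}.$$

If $\beta>0$, the active set has type $(\sqrt{\beta\delta},0)$. This proves (iii), and (ii) when $\omega>0$. In the remaining part of (ii), we have $\beta=0$ and $\gamma=-z_2/s_2>0$. The active points are then uniformly $o(\sqrt\delta)$, so (∗) applies.

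*The case $r\ge6$.* Now $g(\sqrt\delta v)/\delta^2\to\gamma_0+\gamma_1v+\gamma v^2$, so $\gamma\ge0$ by Lemma 3.

Suppose that $\gamma>0$. At any scale much larger than $\sqrt\delta$, the limit is a nonnegative combination of $v^2$ and $v^r$, which does not vanish at $\pm1$. So the active points are uniformly $O(\sqrt\delta)$, and (∗) applies. By (9), $z_2<\kappa\omega^2$.

If instead $\gamma=0$, then (9) gives $z_2\ge\kappa\omega^2$. This proves (ii), and shows that $\gamma=0$ under the hypotheses of (iv).

Assume those hypotheses. By (8), $g_3\sim-\xi_3/s_3\asymp\delta$. Put

$$\tau=\delta^{1/(r-3)},\qquad D=\max\{|g_0|/\delta,\ |g_1|/\sqrt\delta,\ |g_2|\}.$$

Note that $\tau^r=\delta\tau^3$ and $\sqrt\delta=o(\tau)$.

First, $D\ge c\delta\tau$. Otherwise $D=o(\delta\tau)$ along a subsequence, and the limit at scale $\tau$ is $av^r-(z_3/s_3)v^3$. This changes sign at $0$, whereas $w=0$ at that scale, contradicting Lemma 3.

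Second, $g_2\ge cD$. At scale $\sqrt\delta$, the terms of degree at least three are $O(\delta^{5/2})=o(D\delta)$, so the limit has degree at most two. It has a zero, since $Eu^2=O(\delta)$ provides active points of size $O(\sqrt\delta)$. By Lemma 3 it is strictly convex, which proves the claim. In particular,

$$g_2\ge c\delta\tau.\tag{10}$$

Third, let $u$ be active with $|u|/\sqrt\delta\to\infty$, and consider scale $|u|$. Degrees $0$ and $1$ are negligible against degree $2$, because $g_2\ge cD$. Degrees $4,\dots,r-1$ are negligible against degree $3$, and degrees above $r$ against degree $r$. The limit is therefore $b_2v^2+b_3v^3+b_rv^r$ with $b_2,b_r\ge0$.

It vanishes at $1$ or $-1$, so $b_3\ne0$. This means that $g_2u^2$ and $|u|^r$ are both $O(\delta|u|^3)$. With (10), we obtain $u\asymp\tau$ and $g_2\asymp\delta\tau$. The limit at scale $\tau$ then has the form

$$v^2\left[b-(z_3/s_3)v+av^{r-2}\right].$$

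The bracket is strictly convex and nonnegative, and it vanishes at $\lim u/\tau$. That point is its unique minimizer, so $u\sim u_0$.

Finally, let $B_1$ consist of the active points with $|u|>|u_0|/2$, and let $B_0$ be the rest. By the third step, $u\sim u_0$ uniformly on $B_1$, and $\sup_{B_0}|u|=O(\sqrt\delta)$. The bounds on $Eu^2$ and $Eu$ give

$$\pi(B_1)=O(\delta/\tau^2)\to0,\qquad E(u\mid B_0)=O(\delta/\tau)=o(\sqrt\delta).$$

By (10), Lemma 4 applies to $B_0$, so $E(u^2\mid B_0)=M^{-2}+o(\delta)$. Equation (7) now gives $\pi(B_1)\sim\eta$. Since $Eu=O(\delta)=o(\eta u_0)$, we conclude that $E(u\mid B_0)\sim-\eta u_0$. Lemma 4 gives the stated type. ∎

The satellite in (iv) carries a vanishing share of the $m$th moment, but it controls the outcome. It absorbs the discrepancy in moment $m-2$. In doing so it disturbs moment $m-1$, and the main set is placed so as to cancel that disturbance.

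## 3 The Monte-Carlo Method at Singular Moments

Let $X_1,\dots,X_n$ be independent and uniform on $(-M,M)$, and let $N=n/2M$. The method of Kim and Lee is problem (2) with $d'=d$ and with $\nu$ giving mass $1/N$ to each draw. Its weights are $p_i=e^{S(X_i)}/N$, and

$$\xi_j=-\frac1N\sum_{i=1}^nh_j(X_i)f(X_i),\qquad j=1,2,3.$$

Let $Z$ be a centered normal vector with covariances $\int h_ih_jf^2dx$. This covariance matrix is nonsingular.

**Theorem 6.** *Let $M\to\infty$ and $N\to\infty$. The weights exist with probability tending to one, and $\mu$ converges weakly to $f\,dx$ in probability. The vector $\xi$ has mean $O(e^{-M})$, and after centering, $\sqrt N\xi$ converges in law to $Z$.*

*Let $\delta=N^{-1/2}+M^{-1}$ if $r=2$, and $\delta=N^{-1/2}+M^{-2}$ if $r\ge4$. Then the descriptions in Theorem 5 hold with errors that vanish in probability. For $r\ge4$, description (ii) holds on the event $\xi_2<\bar\kappa/M^2$, and (iii) or (iv) holds on its complement.*

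**Proof.** Fix $\epsilon>0$. The count $N\nu([0,x])$ is binomial with mean $Nx$. By Chebyshev's inequality,

$$\Pr\{|\nu([0,x])-x|>\epsilon(1+x)\}\le\frac1{N\epsilon^2(1+x)} .$$

Sum this bound over $x=M$ and the points $x=(1+\epsilon)^k-1<M$. The sum is $O(1/N)$ for fixed $\epsilon$. Monotonicity between these points, and the same argument on the negative axis, give (A1) in probability.

The mean of $\Delta(R)$ is $\int_{|x|>M}Rf\,dx=O(e^{-M})$. After centering, $\sqrt N\Delta(R)$ is a sum of independent terms of size $O(N^{-1/2})$, with variance tending to $\int R^2f^2dx$. Lindeberg's theorem and the Cramér–Wold device give joint normality in the limit.

Pass to a subsequence on which $N^{-1/2}/\delta\to b\in[0,1]$. Then $\omega$ exists and $\Delta/\delta$ converges in law, with $z=bZ$. If $b=0$, then $z=0$ and $\omega=1$. If $b>0$, then almost surely $z_1z_3\ne0$ and $z_2\ne\bar\kappa\omega^2$. In either case the side conditions of Theorem 5 hold.

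By Skorokhod's representation, we may realize the samples so that (A1) and (A2) hold almost surely. Then (A3) holds eventually, and Proposition 2 and Theorem 5 apply to almost every realization. ∎

The two extreme regimes take a simple form.

**Corollary 7.** *Let $M\to\infty$ and $N\to\infty$.*

*(a) The missing moment divides equally between the two ends, in the sense that the law of $x/M$ under $\pi$ converges in probability to the uniform law on $\{-1,1\}$, if and only if $n/M^\alpha\to\infty$. Here*

$$\alpha=3\ \ (r=2),\qquad\alpha=5\ \ (r=4),\qquad\alpha=3+\frac2{r-4}\ \ (r\ge6).$$

*(b) If $n/M^3\to0$, the table in the Introduction holds. The single cluster lies at $\bar\kappa/\xi_1$ when $r=2$, and at $\kappa/\xi_1$ when $r\ge4$ and $\xi_2<0$. When $\xi_2>0$, the clusters lie at $\pm\sqrt{\bar\kappa/\xi_2}$ if $r=4$, and at $-\kappa u_0/\xi_2$ and $1/u_0$ if $r\ge6$. All positions are correct to a factor $1+o_p(1)$.*

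**Proof.** We use Theorem 6 and the fact that $Z$ has full support.

In descriptions (i) and (ii), equal division requires exactly that $M\xi_1\to0$ in probability, which means $n/M^3\to\infty$.

For $r=4$, the event $\xi_2>\bar\kappa/M^2$ has vanishing probability if $n/M^5\to\infty$. Otherwise, along a subsequence, $\xi_2>2\bar\kappa/M^2$ has probability bounded below, and on that event the clusters stay away from the ends.

For $r\ge6$, description (iv) has vanishing probability along any subsequence with $n/M^5\to\infty$. Along subsequences with $n=O(M^5)$, we have $\eta u_0=O_p(N^{-(r-4)/(2r-6)})$ in (iv), and this is $o_p(1/M)$ if $n/M^\alpha\to\infty$. Conversely, if $n=O(M^\alpha)$ along a subsequence, then (iv) holds with $\eta|u_0|>2/M$ with probability bounded below. This proves (a).

In (b), $1/M=o(N^{-1/2})$. Hence $\sqrt N\xi\to Z$ in law, and $1/M$ drops out of every formula in Theorem 5. Finally, $\Pr(Z_2>0)=1/2$. ∎

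## 4 Nearby Maxent Densities and Examples

We now remove the sampling. Let $\nu$ be Lebesgue measure on $\mathbb R$, and take $d'=d+\delta e$ for a fixed vector $e$ with $e_0=0$. Then $\Delta=\delta L_e$ and $z_j=L_e(h_j)$. The quantity needed to close the moment equations of gas dynamics is the next moment, $F(\delta)=\int x^{m+1}e^Sdx$.

**Theorem 8.** *In each of the following cases, the maxent density with moments $d+\delta e$ exists for all small $\delta>0$. It is described by Theorem 5 with $1/M=0$, and $F$ behaves as stated when $\delta\downarrow0$.*

*(i) If $r=2$ and $z_1\ne0$, then $F(\delta)\sim\kappa(\kappa+2as_1)/(z_1\delta)$.*

*(ii) If $r\ge4$, $z_2<0$ and $z_1\ne0$, then $F(\delta)\sim\kappa^2/(z_1\delta)$.*

*(iii) If $r=4$ and $z_2>0$, then $F(\delta)=O(1)$.*

*(iv) If $r\ge6$, $z_2>0$ and $z_3\ne0$, then*

$$F(\delta)\sim-\frac{\kappa^2}{z_2}\left(\frac{z_3}{(r-2)as_3}\right)^{1/(r-3)}\delta^{-(r-4)/(r-3)} .$$

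**Proof.** First use Lebesgue measure on $[-M,M]$ with finite $M\ge\delta^{-2}$. Along any such sequence with $\delta\to0$, Theorem 5 applies with $\omega=0$ and gives $\sup_A|x|=O(1/\delta)$. So for all small $\delta$ and all $M\ge\delta^{-2}$, the solution exists, $\|S-P\|\le1$, and $S(x)<-|x|$ for $\delta^{-2}<|x|\le M$.

Fix $\delta$ and let $M\to\infty$ along a subsequence on which $S$ converges. By dominated convergence, the limit $e^S$ has the required moments on $\mathbb R$. Thus (A3) holds with $M=\infty$.

By Proposition 2, $F(\delta)=K\,E(1/u)+O(1)$. On a set $B$ of type $(|t|,t)$ we have $E(1/u\mid B)\sim1/t$. The satellite in (iv) contributes $O(\eta/|u_0|)=O(\delta/\tau^3)=O(1)$. This proves (i), (ii) and (iv).

In (iii) the two clusters cancel, and a finer estimate is needed. Here $m\ge6$. The proof of Theorem 5 shows that

$$\Gamma_\delta(v):=g(\sqrt\delta v)/\delta^2\to a(v^2-\beta)^2,\qquad\beta=z_2/\bar\kappa>0.$$

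By (4), the coefficients of $\Gamma_\delta$ of degree $3$ and of degree at least $5$ are $O(\sqrt\delta)$. With $y=\sqrt\delta\,x$, we have

$$S(x)=-\delta^{2-m/2}y^m\Gamma_\delta(1/y).$$

Let $I_\pm$ be the $x$-intervals corresponding to small fixed neighborhoods of $y=\pm\beta^{-1/2}$. Eventually they cover $A$, and on them $-S''\asymp\delta^{3-m/2}$ is positive and bounded below. So $S$ has a unique maximum $x_\pm$ in the interior of $I_\pm$. Put $u_\pm=1/x_\pm$ and $v_\pm=u_\pm/\sqrt\delta$.

Each interval meets $A$, so $S(x_\pm)\ge-C/\sqrt\delta$. The bound on $S''$ and $\int e^Sdx=1$ give $S(x_\pm)\le C\log(1/\delta)$. Hence $\Gamma_\delta(v_\pm)=O(\sqrt\delta)$. The equation $S'(x_\pm)=0$ reads $v_\pm\Gamma_\delta'(v_\pm)=m\Gamma_\delta(v_\pm)$, so $\Gamma_\delta'(v_\pm)=O(\sqrt\delta)$ as well.

Truncate $\Gamma_\delta$ at degree four and subtract $g_4(v-v_+)^2(v-v_-)^2$. The result is a cubic whose values and derivatives at $v_\pm$ are $O(\sqrt\delta)$. Since $v_\pm\to\pm\sqrt\beta$, all its coefficients are $O(\sqrt\delta)$. The coefficient of $v^3$ gives $v_++v_-=O(\sqrt\delta)$, that is,

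$$u_++u_-=O(\delta).$$

Next, concavity and integration by parts give

$$c\int_{I_\pm}(x-x_\pm)^2e^Sdx\le-\int_{I_\pm}(x-x_\pm)S'e^Sdx\le\mu(I_\pm).$$

On $I_\pm$ we have $x^m\asymp\delta^{-m/2}$, so $\mu(I_\pm)=O(\delta^{m/2})$. By the Cauchy–Schwarz inequality, $\int_{I_\pm}|x-x_\pm|\,x^md\mu=O(1)$. Therefore $E\min_\pm|u-u_\pm|=O(\delta)$. Now take expectations in the identity

$$\frac1u=\frac{u_++u_--u}{u_+u_-}+\frac{(u-u_+)(u-u_-)}{u\,u_+u_-}.$$

Since $Eu=O(\delta)$, and $u$ and $u_\pm$ are all of order $\sqrt\delta$, both terms have expectation $O(1)$. ∎

In the following examples $f$ is the standard normal density, so $a=1/2$ and the $h_j$ are Hermite polynomials.

**Four moments.** Take $d=(1,0,1,0,d_4)$ with $d_4>3$. Then $r=2$, $\kappa=d_4-3$ and $\bar\kappa=d_4+3$. The variance of $Z_1$ is $\int(x^3-3x)^2f^2dx=15/(16\sqrt\pi)$.

For $d_4=12$, the example of Kim and Lee, the simulated distribution converges to the standard normal. If $n/M^3\to\infty$, the missing nine units of kurtosis divide equally between $\pm M$. If $n/M^3\to0$, they gather at one random position $x$, and $x/\sqrt N$ converges in law to $15/Z_1$. The published choice $n=30000$, $M=8$ gives $\xi_1$ a standard deviation of about $0.017$, against $\kappa/M=1.125$. This points to the first regime, although our results are asymptotic.

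For the exact maxent density with small skewness $d_3$, Theorem 8 gives $F\sim(d_4^2-9)/d_3$. The interpolative closure of McDonald and Torrilhon, as stated by Boccelli et al. (2024, equations 14–15), behaves like $(d_4-3)^2/d_3$. It has the right order, but a different constant.

**Six moments.** Raise only the sixth moment, to $15+\kappa$, so that $r=4$. Then perturb moments three to five, which gives $z_2=e_4$ and $z_1=e_5-10e_3$. If the kurtosis is lowered and $z_1\neq0$, the seventh moment diverges like $\kappa^2/(z_1\delta)$. If the kurtosis is raised, the seventh moment stays bounded, whatever the fixed values of $e_3$ and $e_5$.

**Ten moments.** Raise only the tenth moment, so that $r=8$. Equal division between the ends occurs exactly when $n/M^{7/2}\to\infty$. If $n/M^3\to0$, then with probability tending to $1/2$ there is one cluster at order $N^{1/2}$. Otherwise there is a main cluster at order $N^{2/5}$ and an opposite satellite at order $N^{1/10}$.

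## 5 Conclusion

When no maxent density exists, the Monte-Carlo method still matches the moments, but its weights converge to a density with a smaller highest moment. The difference is stored in at most three remote clusters. Their leading-order positions and shares depend on the sample only through three linear statistics, however large the even number $m$ is.

The same theorem describes exact maxent densities near singular moments. Their next moment can diverge at a fractional rate, and when $r=4$ it stays bounded along an open half-space of directions. We have not treated odd $m$, several dimensions, or the exceptional directions excluded from Theorem 8.
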